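# A NEARLY TIGHT LOWER BOUND FOR BILEVEL SYSTEMS OF PSEUDOMONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many operator evaluations are needed to make all residuals of a system of $N$ pseudomonotone, $\gamma$-Lipschitz variational inequalities at most $\varepsilon$, when a common solution lies within distance $R$ of the starting point. Put $K=\gamma R/\varepsilon$. If $K\ge 8000$, $N\ge 32\log_2K$ and the dimension is polynomially large, every randomized algorithm needs at least $cNK^2/\log^2K$ evaluations, where $c>0$ is an absolute constant. The hard operators are gradients of convex functions multiplied by positive continuous factors. With suitable parameters, the parallel extragradient subgradient algorithm of Dinh, Suleiman and Ali uses $O(NK^2)$ evaluations. In this range it can therefore be improved by at most a factor of order $\log^2K$.

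*2020 Mathematics Subject Classification.* 47H05, 47J20, 65K15, 68Q25.

*Key words and phrases.* System of variational inequalities, pseudomonotone operator, parallel extragradient algorithm, oracle complexity.

## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space, $C\subset\mathbb H$ a nonempty closed convex set and $I=\{1,\dots,N\}$. Given operators $A_i$ $(i\in I)$ and $B$, Dinh, Suleiman and Ali [6] considered the problem

$$\text{find } x^*\in\Omega \text{ with } \langle B(x^*),y-x^*\rangle\ge0\quad\forall y\in\Omega,\tag{1.1}$$

where $\Omega$ consists of the points $x\in C$ satisfying

$$\langle A_i(x),y-x\rangle\ge0\quad\forall y\in C,\ \forall i\in I.\tag{1.2}$$

For Lipschitz data with $A_i$ pseudomonotone and $B$ strongly monotone, and under a weak continuity condition, they obtained strong convergence of the iteration

$$\begin{cases}y_n^i=P_C(x_n-\rho_n^iA_i(x_n)),\qquad v_n^i=P_{T_n^i}(x_n-\rho_n^iA_i(y_n^i)),\\ z_n=\sum_i\alpha_n^iv_n^i,\qquad x_{n+1}=\gamma_nx_n+(1-\gamma_n)z_n-\delta_n\mu B(z_n),\end{cases}\tag{1.3}$$

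where $T_n^i=\{u:\langle x_n-\rho_n^iA_i(x_n)-y_n^i,u-y_n^i\rangle\le0\}$.

Any method for (1.1) must at least solve (1.2) approximately. If the $A_i$ are $\gamma$-Lipschitz, we measure this by

$$\operatorname{res}(x)=2\gamma\max_{i\in I}\Big\|x-P_C\Big(x-\tfrac1{2\gamma}A_i(x)\Big)\Big\|,$$

which equals $\max_i\|A_i(x)\|$ when $C=\mathbb H$. Suppose $\operatorname{dist}(x_0,\Omega)\le R$ and put $K=\gamma R/\varepsilon$. For one pseudomonotone operator, extragradient methods reach residual $\varepsilon$ in $O(K^2)$ steps (see Dang and Lan [4]). The same argument gives $O(NK^2)$ evaluations for (1.3). We ask whether the product of $N$ and $K^2$ is necessary.

Neighbouring problems suggest that it should not be.

- For one monotone Lipschitz equation the optimal order is $K$ (Diakonikolas [5], Yoon and Ryu [12]).
- If all $A_i$ are gradients of convex functions and $C=\mathbb H$, accelerated variance reduction [1] needs about $NK$ evaluations (Remark 3.7).
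- For minimizing the maximum of $N$ convex Lipschitz functions, the subgradient method costs $N\varepsilon^{-2}$. The optimal order, up to logarithms, is only $N\varepsilon^{-2/3}+\varepsilon^{-2}$ (Carmon, Jambulapati, Jin and Sidford [3], Asi et al. [2]).

Recent complexity results for hierarchical variational inequalities [7] and finite-sum inclusions [13] concern monotone problems. The lower bounds closest to ours are those of [3] and of Woodworth and Srebro [11] for convex problems. We know of no earlier lower bound for (1.2) that approaches $NK^2$.

We prove that order $NK^2/\log^2K$ evaluations are necessary in high dimension, even for randomized algorithms, once $K\ge8000$ and $N\ge32\log_2K$. The numerical example in [6] produces pseudomonotone operators by multiplying constant vectors by positive scalar functions. Our operators come from the same device, applied to gradients of convex functions.

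The difficulty is that a pseudomonotone operator cannot conceal information by vanishing. Its zero set is convex, and each nonzero value, however small, gives a half-space containing all solutions. We therefore hide the informative values among decoys, at logarithmically many scales.

Several ingredients are borrowed. Staggered maxima of linear forms in hidden orthonormal directions go back to Nemirovski [10] (see also [11]), and local smoothing of such maxima to Guzmán and Nemirovski [8]. Placing each link of a chain in a random one of $N$ functions is the idea of [3]. Our rule for weights is the bisection argument showing that thresholds cannot be learned online (compare Littlestone [9]).

Section 2 collects four lemmas. Section 3 contains the construction and the two bounds, and Section 4 illustrates the construction.

## 2. PRELIMINARIES

An operator $A$ is *pseudomonotone* if $\langle A(x),y-x\rangle\ge0$ implies $\langle A(y),y-x\rangle\ge0$. If $F$ is convex and differentiable and $\varphi>0$, then $\varphi\nabla F$ is pseudomonotone. We write $a_+=\max\{a,0\}$.

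**Lemma 2.1** ([6, Lemma 3.2]). *Let the $A_i$ be pseudomonotone and $\gamma$-Lipschitz on $\mathbb H$, let $0<\rho_n^i<1/\gamma$, and let $q\in\Omega$. Then (1.3), with convex weights $\alpha_n^i$, satisfies*

$$\|z_n-q\|^2\le\|x_n-q\|^2-\sum_i\alpha_n^i(1-\gamma\rho_n^i)\|x_n-y_n^i\|^2 .$$

For $\sigma>0$ define the smoothed maximum

$$S(a_0,\dots,a_q)=\mathbb E\max_k(a_k+\sigma U_k),$$

where the $U_k$ are independent and uniform on $[-1,1]$.

**Lemma 2.2.** *The function $S$ is convex, nondecreasing in each entry, and at least $\max_ka_k$. Its gradient is bounded and Lipschitz. An entry lying more than $2\sigma$ below another can be deleted without changing $S$ near that point, and $S(a)=a$ for a single entry.*

*Proof.* The $k$-th partial derivative is the probability that $a_k+\sigma U_k$ is the largest entry. It is Lipschitz because the total variation distance between uniform laws on translated cubes is Lipschitz in the translation. The other statements are immediate. $\square$

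**Lemma 2.3.** *Let $G:\mathbb R^d\to\mathbb R^d$ be $\eta^{-1}$-Lipschitz and let $m:\mathbb R^d\to[0,1]$ be $2$-Lipschitz. Suppose that whenever $m(x)>0$, we have $G(x)\ne0$ and $G$ is $\|G(x)\|/m(x)$-Lipschitz near $x$. Put*

$$A=\eta G+m\,G/\|G\|,$$

*the last term being $0$ where $m=0$. Then $A$ is $4$-Lipschitz and $\|A\|\ge m$.*

*Proof.* Let $V=mG/\|G\|$. If $m(x)=0$, then $\|V(y)-V(x)\|=m(y)\le2\|y-x\|$. If $m(x)>0$, the derivative of $z\mapsto z/\|z\|$ at $G(x)$ has norm at most $1/\|G(x)\|$, so

$$\limsup_{y\to x}\|V(y)-V(x)\|/\|y-x\|\le2+1 .$$

Applying these pointwise bounds along segments shows that $V$ is $3$-Lipschitz. Finally, $\|A\|=\eta\|G\|+m$. $\square$

**Lemma 2.4.** *An adaptive procedure tests distinct candidates for an unknown element of an $s$-element set, and stops testing at the first success or earlier. Suppose that, given the past, the element is uniform among the untested candidates at every test. Then*

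$$\mathbb P(\text{success})\le \frac2s\,\mathbb E(\text{number of tests}).$$

*Proof.* Let $a_k$ be the probability that a $k$-th test is made. Then $q_k=a_k/(s-k+1)$ is the probability that it is made and succeeds. Since $a_{k+1}\le a_k-q_k=(s-k)q_k$, the sequence $q_k$ is nonincreasing. Chebyshev's sum inequality gives $\sum a_k=\sum(s-k+1)q_k\ge\frac s2\sum q_k$. $\square$

## 3. MAIN RESULTS

We take $x_0=0$ and work under the following assumptions.

**Condition A**

- (A1) Each $A_i$ is pseudomonotone and $\gamma$-Lipschitz on $\mathbb H$.
- (A2) The set $\Omega$ contains a point of norm at most $R$.

An *algorithm* adaptively makes calls $(i,x)\in I\times\mathbb H$, receives the exact values $A_i(x)$, and finally outputs a point. It may use randomness and unlimited computation. There is no span or norm restriction on its calls.

We first construct a random system with $C=\mathbb H=\mathbb R^d$.

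**Construction 1.**

**Parameters.** Fix integers $D\ge1$ and $N\ge16D$, and put

$$T=2^D,\quad Q=130,\quad R_0=230D\sqrt T,\quad r=R_0+2,\quad \nu_h=2^{-h/2},\quad \ell_h=D2^h .$$

The *nodes* are $t=1,\dots,T-1$. The *level* $h(t)\in\{0,\dots,D-1\}$ is the exponent of $2$ in $t$, and the *gate* of $t$ is $g(t)=t-2^{h(t)}$. A gate is either $0$ or a node of higher level. Moreover,

$$l<t,\ h(l)=h(t)\quad\Longrightarrow\quad l<g(t).\tag{3.1}$$

In $I\setminus\{1,2\}$ choose disjoint sets $I_0$ and $I_{h,j}$ $(0\le h<D,\ 1\le j\le4)$ with

$$|I_0|=\lfloor N/2\rfloor,\qquad |I_{h,j}|=\lfloor N/(16D)\rfloor .$$

Members of $I_0$ are *link indices*. Members of $I_{h,j}$ are *wall indices of level $h$*.

**Step 1: Random data.** For each node $t$ choose *owners* $o(t,0)\in I_0$ and $o(t,j)\in I_{h(t),j}$ $(1\le j\le4)$, uniformly and independently. Independently of them, choose a uniformly distributed orthonormal family in $\mathbb R^d$. For each node $t$ it contains a vector $u_t$ and vectors

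$$e_{t,i,k}\qquad(i\text{ a wall index of level }h(t),\ 1\le k\le\ell_{h(t)}).$$

We call $e_{t,i,k}$ *true* if $i$ owns $t$, and a *decoy* otherwise. Let $E_t$ be the set of true vectors of $t$, and let $M$ be the size of the whole family. Put

$$b_0\equiv Q,\qquad b_t(x)=\nu_{h(t)}\langle u_t,x\rangle,\qquad \theta=\min\Big\{\frac1{2r},\frac1{\sqrt M}\Big\},\qquad\sigma=\frac{\theta\nu_D}{20DT}.$$

Then

$$(10\ell_h+4)\sigma<\theta\nu_h\qquad(0\le h<D).\tag{3.2}$$

**Step 2: Order and link functions.** Define the polyhedra

$$Z_2=\{x:\ b_t(x)\ge-\sigma\ \ (1\le t<T),\quad b_{t'}(x)\le b_t(x)+2\sigma\ \ (0\le t<t'<T)\}$$

and, for $i\in I_0$,

$$Z_i=\left\{x:\ \begin{array}{ll}\langle e,x\rangle\ge-\sigma&\text{for every true or decoy vector }e,\\ \langle e,x\rangle\ge b_{t-1}(x)-2\sigma&\text{whenever }o(t,0)=i,\ e\in E_t\end{array}\right\}.$$

For $i\in I_0\cup\{2\}$ put

$$f_i(x)=\tfrac12\operatorname{dist}(x,Z_i)^2,\qquad m_i(x)=\min\{1,(r-\|x\|)_+\}\cdot\min\{1,\operatorname{dist}(x,Z_i)\}.$$

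**Step 3: Wall functions.** Let $i\in I_{h,j}$. In this step $t$ and $l$ range over the nodes of level $h$. Define the affine functions

$$w_{t,j}=\frac{b_{g(t)}-b_t}{\nu_h}-(16+4j),\qquad c_{t,i,k}=\theta b_{g(t)}-10k\sigma-\langle e_{t,i,k},\cdot\rangle,$$

and set

$$f_{t,i}=\begin{cases}S(0,c_{t,i,1},\dots,c_{t,i,\ell_h},\ \theta\nu_hw_{t,j})&\text{if }i\text{ owns }t,\\ S(0,c_{t,i,1},\dots,c_{t,i,\ell_h})&\text{otherwise.}\end{cases}$$

Let $C_0$ bound the norms and Lipschitz constants of all $\nabla f_{t,i}$ for all outcomes of Step 1, and put $\Lambda=1+2TC_0/(\theta\nu_D)$. Let $s_l=-1$ if $i$ owns $l$, and $s_l=1$ otherwise. Define

$$W_{t,i}=\Lambda^{\sum_{l<t}s_l2^{T-l}},\qquad f_i=\sum_tW_{t,i}f_{t,i}.$$

The weight $W_{t,i}$ depends only on the owners of earlier nodes of level $h$. For $l<t$, the exponent of $\Lambda$ in $W_{t,i}/W_{l,i}$ is a nonzero integer with the sign of $s_l$. Hence, if $i$ owns $t$,

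$$W_{l,i}\le W_{t,i}/\Lambda\quad\text{for all }l>t\text{ and for all }l<t\text{ not owned by }i.\tag{3.3}$$

For $t$ owned by $i$, let $m_{t,i}(x)$ be the positive part of the minimum of the following numbers:

$$\begin{gathered}1,\qquad r-\|x\|,\qquad w_{t,j}(x)-1,\qquad -w_{l,j}(x)-1\quad(l<t\text{ owned by }i),\\ \langle e_{l,i,k},x\rangle-1\quad(l\le t\text{ owned by }i,\ 1\le k\le\ell_h).\end{gathered}\tag{3.4}$$

Put $m_i=\max_tm_{t,i}$, with $m_i=0$ if $i$ owns no node.

**Step 4: Operators.** The functions $f_i$ of Steps 2 and 3 are nonnegative and convex, and have Lipschitz gradients. Put

$$F_i(x)=S\big(f_i(x),\ \Gamma(\|x\|^2-(r+1)^2)\big).$$

By Lemma 2.2, for large $\Gamma$ we have $F_i=f_i$ on $\|x\|\le r+\frac12$, while $F_i$ equ$\text{als}$ the second entry on $\|x\|\ge r+\frac32$. Each $F_i$ is convex, and $\nabla F_i$ is $\eta^{-1}$-Lipschitz for some $\eta>0$. The constants $\Gamma$ and $\eta$ can be chosen independently of the random data, because there are finitely many choices of owners and all orthonormal families are congruent. Define

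$$A_i=\eta\nabla F_i+m_i\,\frac{\nabla F_i}{\|\nabla F_i\|}.\tag{3.5}$$

Finally, let $A_1(x)=x-P_{\{\|y\|\le R_0\}}(x)$, and let $A_i=0$ for all unused indices.

We establish three properties of this system.

**Lemma 3.1.** *The system satisfies Condition A with $\gamma=4$ and $R=R_0$. Each $A_i$ is a positive continuous function times the gradient of a convex function, and (3.5) satisfies $\|A_i\|\ge m_i$.*

*Proof.* We verify the hypotheses of Lemma 2.3. Since $1\le\|\nabla w_{t,j}\|\le2$, every $m_i$ is $2$-Lipschitz. If $m_i(x)>0$, then $\|x\|<r$, so $F_i=f_i$ near $x$.

For $i\in I_0\cup\{2\}$, the gradient $\nabla f_i$ is $1$-Lipschitz and $\|\nabla f_i\|=\operatorname{dist}(\cdot,Z_i)\ge m_i$, as required. The factor multiplying $\nabla F_i$ in (3.5) can be written as

$$\eta+\min\{1,(r-\|x\|)_+\}/\max\{1,\operatorname{dist}(x,Z_i)\},$$

which is positive and continuous.

Now let $i\in I_{h,j}$ and $m_{t,i}(x)>0$. For every $l\le t$ owned by $i$ we have $c_{l,i,k}(x)<\theta r-1\le-\frac12$. We also have $w_{l,j}(x)<-1$ for owned $l<t$, and $w_{t,j}(x)>1$. By (3.2) and Lemma 2.2, near $x$,

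$$f_{l,i}=0\quad(l<t\text{ owned by }i),\qquad f_{t,i}=\theta\nu_hw_{t,j}.$$

By (3.3), $\nabla f_i$ is therefore, near $x$, the sum of a constant vector of norm at least $W_{t,i}\theta\nu_h$ and a remainder. The norm and the Lipschitz constant of the remainder are at most

$$W_{t,i}TC_0/\Lambda\le W_{t,i}\theta\nu_h/2 .$$

Lemma 2.3 applies. Moreover $\|\nabla F_i\|$ is bounded away from $0$ on $\{m_i>0\}$, so the factor in (3.5) is again positive and continuous. This proves (A1).

For (A2), let $\bar x$ have coordinate $Q/\nu_{h(t)}$ along $u_t$, coordinate $Q$ along each true vector, and coordinate $\theta Q$ along each decoy. There are $T2^{-h-1}$ nodes of level $h$, so

$$\|\bar x\|^2\le Q^2\Big(\sum_{h<D}T2^{-h-1}(2^h+4\ell_h)+M\theta^2\Big)\le3Q^2D^2T\le R_0^2 .$$

All $b_t(\bar x)$ equal $Q$, so $\bar x$ lies in every $Z_i$. Also $c_{t,i,k}(\bar x)\le-10\sigma$ and $w_{t,j}(\bar x)\le-20$, so every $f_{t,i}$ vanishes near $\bar x$ and $m_i(\bar x)=0$. Hence $A_i(\bar x)=0$ for all $i$. $\square$

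The next lemma shows that an approximate solution must have a large component along the last vector $u_{T-1}$.

**Lemma 3.2.** *If $\max_i\|A_i(x)\|\le1/6$, then $\|x\|\le r$ and $b_{T-1}(x)\ge9$.*

*Proof.* The bound on $A_1$ gives $\|x\|\le R_0+1/6$. The bound on $A_2$ then gives $\operatorname{dist}(x,Z_2)\le1/6$. Let $y=P_{Z_2}(x)$. Then $\|y\|\le r-1$ and

$$m_i(y)\le\|A_i(y)\|\le5/6\qquad\text{for all link and wall indices }i.\tag{3.6}$$

In the rest of the proof all functions are evaluated at $y$. We show by induction on $t$ that

$$Q-b_t\le120\,\nu_{h(t)}.\tag{3.7}$$

This suffices, since it gives $b_{T-1}(y)\ge10$.

Assume (3.7) for the nodes before $t$, and write $h=h(t)$. Then $b_{l-1}\ge10$ for all nodes $l\le t$. By (3.6), $y$ is within distance $1$ of every $Z_i$ with $i\in I_0$. The link constraints have normals of length at most $\sqrt2$, so

$$\langle e,y\rangle\ge2\qquad(e\in E_l,\ l\le t).\tag{3.8}$$

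Since $g(t)$ is $0$ or has level greater than $h$, we also have

$$Q-b_{g(t)}\le 120\nu_h/\sqrt2\le85\nu_h.\tag{3.9}$$

It is thus enough to prove $b_{g(t)}-b_t\le34\nu_h$.

Suppose this fails. Then $w_{t,j}\ge2$ for $j=1,\dots,4$. For each $j$, let $i=o(t,j)$ and let $l_j\le t$ be the first node owned by $i$ with $w_{l_j,j}>-2$. If $w_{l_j,j}\ge2$, then (3.4) and (3.8) give $m_i(y)=1$, contrary to (3.6). Consequently $l_j<t$ and

$$14+4j<\frac{b_{g(l_j)}-b_{l_j}}{\nu_h}<18+4j .$$

These four intervals are disjoint, so $l_1,\dots,l_4$ are distinct, and

$$\sum_{j=1}^4\big(b_{g(l_j)}-b_{l_j}\big)>96\nu_h .$$

On the other hand, by (3.1) the segments $[g(l_j),l_j]$ are disjoint and precede $g(t)$. Since $y\in Z_2$, telescoping bounds the same sum by

$$Q-b_{g(t)}+10\sigma\le86\nu_h,$$

where we used (3.9) and (3.2). This contradiction completes the induction. $\square$

It remains to show that $u_{T-1}$ is expensive to find.

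**Lemma 3.3.** *Let $n\le NT/1024$ and $d\ge M+8(n+1)M(r+2)^2/\sigma^2$. Any deterministic algorithm making at most $n$ calls outputs a point with $\max_i\|A_i(x)\|\le1/6$ with probability at most $1/4$.*

*Proof.* We run the algorithm against a referee who gradually reveals the random data.

*The referee.* The referee keeps a *frontier* $p$, initially $0$. All owners and vectors of the nodes $t\le p$ are revealed. A node $t$ is *open* if $g(t)\le p<t$. By (3.1), each level has at most one open node. At a call $(i,x)$ the referee acts as follows.

- If $i\in I_0$ and $p<T-1$, it tests whether $i=o(p+1,0)$. If so, it increases $p$ by one.
- If $i\in I_{h,j}$ and level $h$ has an open node $t$, it reveals the first unrevealed vector among $e_{t,i,1},\dots,e_{t,i,\ell_h}$. If all of them were already revealed before this call, it instead tests whether $i=o(t,j)$, and if so it sets $p=t$.

It then replies using only revealed data. For $i=1$ and for unused indices the reply is the true value. For the other indices the reply is $2\eta\Gamma x$ when $\|x\|>r+2$, which is also the true value. In the remaining cases it evaluates (3.5) after the following deletions, where $p$ is the updated frontier. (If the resulting formula is undefined, it replies $0$.)

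- In $Z_2$ it keeps the constraints involving only $b_0,\dots,b_p$.
- In $Z_i$, $i\in I_0$, it keeps $\langle e,\cdot\rangle\ge-\sigma$ for revealed $e$, and the link constraints of the nodes $t\le p$.
- For a wall index it keeps $f_{t,i}$ and $m_{t,i}$ for $t\le p$. For the open node of that level it keeps, in $f_{t,i}$, the entry $0$ and the entries $c_{t,i,k}$ whose vectors are revealed. It deletes everything else.

The weight of an open node is known from the revealed data, by (3.1).

Call a point $x$ *typical* if $\|x\|>r+2$, or if

$$|\langle v,x\rangle|\le\sigma\quad\text{for every vector }v\text{ of the family unrevealed before }x\text{ was chosen.}\tag{3.10}$$

*The reply at a typical point is the true value.* We may assume (3.10). Let $p^-$ be the frontier before the call. Then $|b_t(x)|\le\sigma$ for all $t>p^-$.

CASE 1: $i=2$. Projection onto the reduced polyhedron changes only the coordinates along $u_1,\dots,u_p$, and it makes $b_1,\dots,b_p\ge-\sigma$. The projected point therefore satisfies all deleted constraints, so it equals $P_{Z_2}(x)$. Hence $f_2(x)$, $\nabla f_2(x)$ and $m_2(x)$ are unchanged.

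CASE 2: $i\in I_0$. Let $x'$ be the projection of $x$ onto the reduced polyhedron. It differs from $x$ only along revealed vectors $e$ and along $u_t$ with $t\le p^-$. Thus $\langle e,x'\rangle\ge-\sigma$ for every true or decoy vector $e$. A deleted link constraint belongs to a node $t\ge p^-+2$, because the frontier advances if $i$ owns $p^-+1$. For such $t$ we have $b_{t-1}(x')=b_{t-1}(x)\le\sigma$, so the constraint holds at $x'$. Again $x'=P_{Z_i}(x)$.

CASE 3: $i\in I_{h,j}$. First consider a node $t$ of level $h$ with $g(t)>p$. It has never been open, so all its vectors and $u_{g(t)}$ are unrevealed. By (3.10) and (3.2), every entry of $f_{t,i}$ other than $0$ is below $-2\sigma$ at $x$. Hence $f_{t,i}$ vanishes near $x$. If $i$ owns $t$, then also $m_{t,i}(x)=0$.

Next consider a node $t$ of level $h$ that is open after the call. If the call tested $i$, the test failed, so $i$ does not own $t$ and nothing has been deleted from $f_{t,i}$. Otherwise the call revealed some $e_{t,i,k}$, and (3.10) gives, for $k'>k$,

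$$\begin{aligned}c_{t,i,k}(x)&\ge\theta b_{g(t)}(x)-(10k+1)\sigma,\\ c_{t,i,k'}(x)&\le\theta b_{g(t)}(x)-(10k+9)\sigma,\\ \theta\nu_hw_{t,j}(x)&\le\theta b_{g(t)}(x)+\sigma-20\theta\nu_h .\end{aligned}$$

By (3.2), all deleted entries lie more than $2\sigma$ below $c_{t,i,k}(x)$. So the deletion does not change $f_{t,i}$ near $x$, whether or not $i$ owns $t$. If $i$ owns $t$, then $m_{t,i}(x)=0$ because $\langle e_{t,i,k},x\rangle<1$. This proves the claim.

*All points are typical with probability at least $7/8$.* The referee's replies depend only on revealed data. Given the history, each unrevealed vector $v$ is therefore uniform on the unit sphere of the orthogonal complement of the revealed vectors. For $\|x\|\le r+2$, Chebyshev's inequality gives

$$\mathbb P(|\langle v,x\rangle|>\sigma)\le\frac{(r+2)^2}{\sigma^2(d-M)} .$$

A union bound over the $M$ vectors, the $n$ calls and the output gives the assertion.

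*The frontier reaches $T-1$ with probability at most $1/8$.* Given the history, an unrevealed owner is uniform among the candidates not yet tested for it. We ignore repeated tests and apply Lemma 2.4 to each owner.

A successful test of $o(t,0)$ advances $p$ by one, and each call to a link index makes at most one test. The expected total advance from these tests is at most $2/|I_0|\le8/N$ times the expected number of link calls.

A successful test of $o(t,j)$, $j\ge1$, advances $p$ by at most $t-g(t)=2^h$, where $h=h(t)$. Each tested candidate $i$ has previously used $\ell_h$ calls to reveal the vectors $e_{t,i,k}$, and these calls are distinct for distinct pairs $(t,i)$. Since

$$\frac{2\cdot2^h}{|I_{h,j}|\,\ell_h}=\frac{2}{D\lfloor N/(16D)\rfloor}\le\frac{64}N,$$

the expected total advance from these tests is at most $64/N$ times the expected number of wall calls.

The final frontier thus satisfies $\mathbb Ep\le64n/N\le T/16$. As $T-1\ge T/2$, Markov's inequality gives $\mathbb P(p=T-1)\le1/8$.

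With probability at least $3/4$, all points are typical and $p<T-1$. On this event the run against the referee coincides with the run against the true operators. Its output satisfies $\|x\|>r+2$ or $b_{T-1}(x)\le\sigma$, and Lemma 3.2 shows that its residual exceeds $1/6$. $\square$

We can now prove the lower bound.

**Theorem 3.4.** *There is an absolute constant $c>0$ with the following property. Let $K=\gamma R/\varepsilon\ge8000$ and $N\ge32\log_2K$. Let $C=\mathbb H$, where $\dim\mathbb H$ is infinite or at least a certain polynomial in $N$ and $K$. For every randomized algorithm making at most*

$$c\,\frac{NK^2}{\log^2K}$$

*calls, there is a system satisfying Condition A on which the algorithm outputs a point with $\operatorname{res}(x)\le\varepsilon$ with probability at most $1/4$. Each operator of this system is weak-to-norm continuous and has the form $\varphi_i\nabla F_i$, with $F_i$ convex and $\varphi_i$ positive and continuous.*

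*Proof.* Let $D$ be the largest integer with $5520D2^{D/2}\le K$. Then $D\ge1$ and $D+1\le2\log_2K$. Hence $N\ge16D$, and maximality gives

$$T=2^D>\frac{K^2}{2\cdot5520^2(D+1)^2}.$$

Choose $c$ so that the number of calls is at most $NT/1024$. The dimension $d$ required by Lemma 3.3 is polynomial in $N$ and $K$.

Put $\lambda=R/R_0$ and replace the operators of Construction 1 by

$$\tilde A_i(x)=\frac{\gamma\lambda}4A_i(x/\lambda).$$

By Lemma 3.1 they satisfy Condition A with the given $\gamma$ and $R$. If $\|\tilde A_i(x)\|\le\varepsilon$, then $\|A_i(x/\lambda)\|\le4R_0/K\le1/6$.

Identify $\mathbb R^d$ with a fixed subspace of $\mathbb H$ and compose the $\tilde A_i$ with the orthogonal projection onto it. This preserves all stated properties and makes the operators weak-to-norm continuous. An algorithm in $\mathbb H$ then induces one in $\mathbb R^d$. Apply Lemma 3.3 for each value of its random seed and average. Some outcome of Step 1 has success probability at most $1/4$. $\square$

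Weak-to-norm continuity implies the weak continuity condition (A3) of [6]. The hard systems therefore satisfy every lower-level hypothesis of that paper.

The matching upper bound is the standard telescoping argument, with the weights of (1.3) chosen greedily.

**Proposition 3.5.** *Assume Condition A, with $N\ge2$ and $0\in C$. Let $B$ be $\beta$-strongly monotone and $L$-Lipschitz, let $0<\mu<2\beta/L^2$, and put $\bar n=\lceil96K^2\rceil$. In (1.3) take $\gamma_n=0$ and $\rho_n^i=1/(2\gamma)$. Give weight $\frac12+\frac1{2N}$ to one index maximizing $\|x_n-y_n^i\|$, and weight $\frac1{2N}$ to each other index. Choose $\delta_n\in(0,1)$ with*

$$\mu(\|B(0)\|+LR)\sum_{n<\bar n}\delta_n\le R .$$

*Then $\min_{n<\bar n}\operatorname{res}(x_n)\le\varepsilon$, at a cost of $2N\bar n$ calls.*

*Proof.* Let $q\in\Omega$ with $\|q\|\le R$, and put $\zeta_n=\delta_n\mu\|B(q)\|$, so that $\sum_{n<\bar n}\zeta_n\le R$. Lemma 2.1 gives

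$$\|z_n-q\|^2\le\|x_n-q\|^2-\frac{\operatorname{res}(x_n)^2}{16\gamma^2}.$$

The map $\mathrm{Id}-\delta_n\mu B$ is nonexpansive, so $\|x_{n+1}-q\|\le\|z_n-q\|+\zeta_n$. Hence $\|z_n-q\|\le2R$ for $n<\bar n$, and

$$\|x_{n+1}-q\|^2\le\|z_n-q\|^2+5R\zeta_n .$$

Summation yields $\sum_{n<\bar n}\operatorname{res}(x_n)^2\le96\gamma^2R^2$. $\square$

The residuals are computed during the iteration, so the best iterate is known. These parameters are admissible in [6] if, for example, $\delta_n$ is a sufficiently small multiple of $1/(n+2)$.

**Corollary 3.6.** *Under the assumptions of Theorem 3.4 on $K$, $N$ and $\mathbb H$, fix any strongly monotone Lipschitz operator $B$ and allow free access to it. Then the number of lower-level calls needed to reach $\operatorname{res}(x)\le\varepsilon$ with probability $1/2$, on every system satisfying Condition A, lies between $cNK^2/\log^2K$ and $2N\lceil96K^2\rceil$. A method making at most $P$ calls per iteration needs at least $cNK^2/(P\log^2K)$ iterations in the worst case.*

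*Proof.* The operator $B$ carries no information about the random data. Apply Theorem 3.4 and Proposition 3.5. $\square$

**Remark 3.7.** The factors $\varphi_i$ are essential. Suppose that $C=\mathbb H$ and $A_i=\nabla F_i$, with $F_i$ convex, and put $F=\frac1N\sum F_i$. Since the $F_i$ have a common minimizer,

$$\|A_i(x)\|^2\le2\gamma\,(F_i(x)-\min F_i)\le2\gamma N\,(F(x)-\min F).$$

The method of [1] reaches expected suboptimality $\varepsilon'$ with $O\big(N\log(\gamma R^2/\varepsilon')+R\sqrt{N\gamma/\varepsilon'}\big)$ calls. Taking $\varepsilon'=\varepsilon^2/(4\gamma N)$ gives $\operatorname{res}(x)\le\varepsilon$ with probability $1/2$ after $O(NK+N\log(NK))$ calls. In our construction the $\varphi_i$ vary over a very large range. Condition A, like the hypotheses of [6], places no restriction on this range.

## 4. AN EXAMPLE

We illustrate the role of the walls. Consider first the plain chain of constraints

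$$x_1\ge1,\quad x_2\ge x_1,\quad\dots,\quad x_T\ge x_{T-1},$$

each hidden in a random operator. Its minimum-norm solution has norm $\sqrt T$. However, the ramp $x_t=1-t/T$ violates each constraint by only $1/T$ and does not use the last coordinate. When the constraints belong to different operators, forcing progress along the whole chain thus requires $K$ of order $T^{3/2}$. This gives only order $NK^{2/3}$, the exponent of [3].

The walls exclude such ramps by comparing each node directly with its gate. Table 1 shows the arrangement for $D=3$.

| node $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| level $h(t)$ | 0 | 1 | 0 | 2 | 0 | 1 | 0 |
| gate $g(t)$ | 0 | 0 | 2 | 0 | 4 | 4 | 6 |
| largest advance of the frontier | 1 | 2 | 1 | 4 | 1 | 2 | 1 |
| calls needed before testing one wall index | 3 | 6 | 3 | 12 | 3 | 6 | 3 |

TABLE 1. The nodes for $D=3$.

Node 7 is joined to $0$ by the three comparisons $0\to4\to6\to7$, whose tolerances form a geometric sequence. A wall is also a shortcut: finding an owner of node 4 skips nodes 1, 2 and 3. The decoys make this shortcut as expensive, up to a constant, as visiting the skipped nodes.

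The two logarithms in Theorem 3.4 can be read from this arrangement. The operators are divided among $D$ levels, which forces each chain of decoys to be $D$ times longer than the advance it protects. All $D$ levels then contribute equally to $\|\bar x\|^2$.

## CONCLUSION

In high dimension, for $K\ge8000$ and $N\ge32\log_2K$, making every residual of a pseudomonotone system at most $\varepsilon$ costs $NK^2$ evaluations, up to a factor of order $\log^2K$. In this range, randomization, inertia, anchoring and selective evaluation of operators cannot improve the worst-case cost of the suitably tuned algorithm (1.3) by more than that factor. We do not know whether the logarithmic factor can be removed, and our lower bound does not cover $N<32\log_2K$.
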